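# Exact Pruning in Maximum Entropy Game Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax backups make the value of a search node depend on every leaf below it, which seems to rule out alpha-beta pruning. We show that pruning survives, without approximation error, in deterministic two-player zero-sum trees with alternating moves, $b$ actions and depth $H$. Our search compares the softmax value $V$ with a threshold $\theta$ and returns a bit whose log-odds are exactly $(V-\theta)/\tau$, for all real payoffs and every temperature $\tau>0$. Such bits suffice to estimate $V$ and to sample exactly from the optimal softmax policy. Given a policy prior whose mismatch with the optimal policy is at most $\kappa$ at every node, the effective branching factor is $O(\sqrt b+\kappa)$. It is $(1+o(1))\sqrt b$ when $b\to\infty$ and $\kappa=o(\sqrt b)$. Without a prior it is $b/2+O(b^{2/3})$. We prove lower bounds that match the first rate in order and the other two in leading constant, for algorithms that must be correct for all payoffs and priors. For every $b\ge2$, a simpler variant reads $O((0.997\,b)^H)$ distinct leaves in expectation.

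## 1 Introduction

Game tree search reaches large depths because it can ignore most of the tree. With a good move ordering, alpha-beta search determines the minimax value from about $b^{H/2}$ of the $b^H$ leaves, doubling the depth that a fixed budget can reach [10]. With a random ordering, its worst case branching factor is about $b/2$ for large $b$, and this is optimal [16, 17]. The answer is correct however poor the ordering is.

Maximum entropy planning replaces the maximum at each node by a softmax. Xiao et al. [20] brought this idea into Monte-Carlo tree search with the MENTS algorithm, aiming to improve its worst case efficiency. They showed that softmax values can be estimated and propagated efficiently once the tree has been fully expanded. In a large problem the tree is never fully expanded, and the main cost is the number of nodes that must be examined.

For a single agent with unrestricted payoffs, any unread leaf might dominate the value, so no substantial worst case saving is possible. Savings come from an opponent, whose one good reply refutes a move. Under softmax backups, however, one reply never determines the value of a node. Every sibling contributes, and ignoring siblings creates an error that can grow at every level. Must a planner give up pruning in order to use softmax values?

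We show that it need not. The idea is to ask each node for a random bit whose *odds* encode its value. Softmax backup becomes addition of odds, and a change of player becomes negation of the bit. We first study the resulting single-step problem and give a procedure that adds odds exactly, yet usually stops after one good action when the sum is large. Applying it recursively gives *soft alpha-beta search*. As $b$ grows, its variants attain both classical branching factors: $\sqrt b$ with a good prior, and $b/2$ in the worst case. The bounds depend on neither the temperature nor the size of the payoffs.

## 2 Background

### 2.1 Game Trees and Softmax Values

We consider a complete tree with $b\ge2$ actions per internal node, depth $H$ and root $s_0$. Two players alternate, and action $a$ leads from $s$ to the child $sa$. Values are stated for the player to move. Each leaf $\ell$ has a real payoff $V(\ell)$, which an algorithm learns by evaluating it. At an internal node,

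$$V(s)=\tau\log\sum_a e^{-V(sa)/\tau},\qquad \pi^*(a|s)=e^{(-V(sa)-V(s))/\tau}.\tag{1}$$

These are the value and the optimal policy of the entropy regularized zero-sum game [6, 7]. The minimax value has the same leaf payoffs and satisfies $V_0(s)=\max_a\{-V_0(sa)\}$. By induction,

$$|V(s)-V_0(s)|\le H\tau\log b.\tag{2}$$

An algorithm has *branching factor* at most $\mu$ if it evaluates $O(\mu^H)$ leaves in expectation as $H$ grows.

### 2.2 Alpha-Beta Search

The basic operation of alpha-beta search tests whether $V_0(s)$ exceeds a threshold [10, 14]. It examines the actions in turn and stops as soon as one is good enough. We use the following lower bound of Saks and Wigderson [16], extended to algorithms that may err by Santha [17].

**Fact 1.** *For every $k\ge2$ there is $\gamma_k>0$ such that any algorithm evaluating the complete alternating $k$-ary AND/OR tree of depth $H$, with error probability at most $1/3$, reads at least $\gamma_k\lambda_k^H$ leaves in expectation on some input. Here*

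$$\lambda_k=\frac{k-1+\sqrt{k^2+14k+1}}4\ \ge\ \frac{k+1}2.$$

### 2.3 Policy Priors

Modern planners obtain their move ordering from a prior $q(\cdot|s)$, such as a policy network [18]. We define its *mismatch* at $s$ by

$$\kappa(s)=\sum_a\frac{\pi^*(a|s)^2}{q(a|s)+1/b}.\tag{3}$$

Without the term $1/b$, this is the factor by which sampling from $q$ inflates the asymptotic mean squared error in the softmax bandit of [20]. We have $\kappa(s)\le b$ and $\kappa(s)\le\max_a\pi^*(a|s)/q(a|s)$, while Cauchy–Schwarz gives $\kappa(s)\ge1/2$. A perfect prior has mismatch at most 1. Our algorithms are not told the mismatch, and their correctness does not depend on it.

## 3 Softmax Cutoffs in a Single Step

We first isolate the task of one search node, give a lower bound for it, and construct procedures that solve it. All proofs are in the appendices. Throughout, $C$ denotes an absolute constant that may change between statements.

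### 3.1 The Softmax Cutoff Problem

There are $b$ coins with unknown odds $x_1,\dots,x_b>0$. A *flip of coin $j$ at level $Y>0$* succeeds with probability $x_j/(x_j+Y)$, independently of earlier flips. A procedure chooses coins and levels adaptively, halts almost surely, and outputs a bit. Write

$$y=\sum_jx_j,\qquad g=\frac1{1+y}.$$

The procedure is *exact* if, for every $x$, it outputs 0 with probability $g$. Equivalently, its output has odds $y$. Given a prior $q$, its mismatch $\kappa$ is defined by (3) with $\pi^*_j=x_j/y$.

Let $N$ be the number of flips and $S$ the number of successes. In a tree, a success means that the opponent has found no adequate reply, which is the expensive outcome. We must therefore control both counts.

**Theorem 1.** *Every exact procedure satisfies $\mathbb EN\ge bg$ and $\mathbb ES\ge1-g$ for every $x$.*

### 3.2 Exact Cutoff Procedures

Our first procedure needs no parameters.

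**Sweep.** Arrange the coins in a row, in uniformly random order. A pointer enters from the left. At each coin it makes a level-1 flip, reverses direction on success, and then moves one place. Output 1 if the pointer leaves on the left, and 0 if it leaves on the right.

Sweep is exact and flips each coin once on average. To do better, we split off a part of $y$ that can be sampled quickly. Choose weights $c_j>0$ with total $c$, and put

$$p_j=\frac{x_j}{x_j+c_j},\qquad A=\sum_jc_jp_j,\qquad B=\sum_jx_jp_j.$$

Then $y=A+B$. The next two operations give access to these parts.

**Race($Y$).** Repeat the following step. With probability $Y/(Y+c)$, output 0. Otherwise draw $j$ with probability $c_j/c$, flip it at level $c_j$, and output 1 if it succeeds. The output has odds $A/Y$.

**Residual flip of $j$ at level $Y$.** Flip $j$ at level $Y$, and output 0 if it fails. Otherwise flip $j$ at level $c_j$, and output 1 if it succeeds. If neither output occurs, restart. The output has odds $x_jp_j/Y$.

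We use the race as a cutoff, and account for $B$ only when the cutoff fails. Let $\eta\in(0,1]$ and let Inner be any exact procedure.

**Complete($\mathbf c,\eta$, Inner).** If Race(1) outputs 1, output 1. Otherwise repeat the following round until $\alpha\ne\beta$, and then output $\beta$.

1. Run a fresh Race(1), let $L$ be its number of steps, and set $Y=\eta\max\{1,(1+c)/L\}$.
2. Run Race($1+Y$). If it outputs 1, set $\alpha=1$. Otherwise draw $\alpha$ from the Bernoulli distribution with mean $1/(1+Y)$.
3. Let $\beta$ be the output of Inner on coins with odds $x_jp_j/Y$. A flip requested at level $Y'$ is served by a residual flip at level $YY'$.

We use four procedures built from this scheme.

- **Base($\mathbf c$)** is Complete($\mathbf c,1$, Sweep), used only with weights $c_j\ge1$.
- **Tame** runs Race($1/\eta$) with unit weights as a pilot. If the pilot outputs 1, it returns the output of Base with unit weights. Otherwise it returns the output of Sweep.
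- **Guided** is Complete($\mathbf c,\eta$, Tame), with $c_j=\eta(1+bq_j)$.
- **Scan** flips the coins once each, in uniformly random order and at level $b^{2/3}$, stopping at the first success. It then returns the output of Base, with weight $b$ on the successful coin, if there is one, and weight 1 on all others.

**Theorem 2.** *For every $\eta\in(0,1/64]$ and every prior, Guided is exact and*

$$\mathbb EN\le(1+16\sqrt\eta)\,bg+C\eta^{-4}\kappa,\qquad \mathbb ES\le1+C\eta^{-4}(g+\kappa/b).$$

Thus Guided approaches both bounds of Theorem 1, up to additive terms that will be of lower order in the tree when $\kappa=o(\sqrt b)$. The next result needs no prior.

**Theorem 3.** *Scan is exact and*

$$\mathbb EN\le b/2+Cb^{2/3}+111\,b^{5/3}g,\qquad \mathbb ES\le47.$$

## 4 Soft Alpha-Beta Search

### 4.1 Algorithmic Design

The recursive call $\mathrm{Test}(s,\theta)$ is to return a bit with odds $e^{(V(s)-\theta)/\tau}$. At a leaf, it evaluates the payoff and draws this bit directly. At an internal node, it runs an exact procedure from Section 3 on the coins

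$$x_a=e^{(-V(sa)-\theta)/\tau}.$$

By (1), their sum is the required odds. A flip of coin $a$ at level $Y$ is implemented as

$$1-\mathrm{Test}(sa,\,-\theta-\tau\log Y).\tag{4}$$

All calls use fresh randomness, with one exception. In the variant that runs Sweep alone at every node, each node draws its order once and keeps it throughout the root test. This makes repeated calls tend to reach the same leaves, whose payoffs can be stored.

### 4.2 Theoretical Analysis

**Theorem 4.** *For every $b\ge2$, $H\ge1$, $\tau>0$, every real threshold, all real payoffs and all priors, each of the following variants halts almost surely and satisfies*

$$\mathbb P(\mathrm{Test}(s_0,\theta)=1)=\frac1{1+e^{(\theta-V(s_0))/\tau}}.$$

*(a) With Guided, $\eta\in(0,1/64]$ and $\kappa=\max_s\kappa(s)$, the expected number of leaf evaluations is at most*

$$(1+\sqrt b)\left((1+16\sqrt\eta)\sqrt b+C\eta^{-4}\kappa\right)^H.$$

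*(b) With Scan, the expected number of leaf evaluations is at most $Cb^{2/3}\left(b/2+Cb^{2/3}\right)^H$.*

*(c) With Sweep and stored orders, the expected number of distinct leaves evaluated is at most $(127/128)^{\lfloor H/2\rfloor}b^H\le2(0.997\,b)^H$.*

Parts (a) and (b) count repeated evaluations, and improve on exhaustive search when $b$ is large. Part (c) gives an exponential saving even for binary trees.

Our lower bounds apply to a weaker task. For $\Delta>0$, call an algorithm a *$\Delta$-test* if, for all real payoffs and all priors, it decides whether $V(s_0)>\theta$ with probability at least $2/3$ whenever $|V(s_0)-\theta|\ge\Delta$. Soft alpha-beta is a $\Delta$-test for $\Delta=\tau\log2$. Any value estimator whose error is below $\Delta$ with probability $2/3$ also gives one.

**Theorem 5.** *Fix $\tau,\Delta>0$ and any $\Delta$-test.*

*(a) On every input with $|V(s_0)-\theta|\ge\Delta$, even with perfect priors, it reads at least $b^{\lfloor H/2\rfloor}/3$ distinct leaves in expectation.*

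*(b) For every integer $2\le k\le b$, there is an input with $\max_s\kappa(s)\le k$ on which it reads at least $\gamma_k\lambda_k^H$ distinct leaves in expectation.*

Together, the two theorems give the optimal branching factor of a $\Delta$-test for $\Delta\ge\tau\log2$, at every temperature.

| Mismatch of the prior | Optimal branching factor |
|---|---|
| At most $\kappa$, where $1\le\kappa=o(\sqrt b)$ and $b\to\infty$ | $(1+o(1))\sqrt b$ |
| At most $\kappa$, for any $1\le\kappa\le b$ | $\Theta(\sqrt b+\kappa)$ |
| Unrestricted, as $b\to\infty$ | $(1/2+o(1))\,b$ |

For the first row, let $\eta$ tend to zero slowly enough. Finally, tests can be converted into values and actions.

**Corollary 1.** *Suppose the payoffs lie in $[-1,1]$, and let $m=\lceil\log_2(4+2/\tau+2H\log b)\rceil$.*

*(a) For $\varepsilon>0$ and $\delta\in(0,1/2]$, one can estimate $V(s_0)$ within $\varepsilon$, with probability $1-\delta$, from $O\big(m\log(m/\delta)+(\tau/\varepsilon)^2\log(1/\delta)\big)$ root tests.*

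*(b) One can draw an action exactly from $\pi^*(\cdot|s_0)$ using, in expectation, $O(m\log m)$ root tests and $O(b)$ tests at children of the root.*

Noisy evaluations can be handled by averaging. If they are independent, unbiased and $\sigma^2$-subgaussian, store the clipped mean of $\lceil2\sigma^2\varepsilon^{-2}\log(2b^H/\delta)\rceil$ samples when a leaf is first read. By a union bound, and since (1) is a nonexpansion in the maximum norm, this changes $V(s_0)$ by at most $\varepsilon$ with probability $1-\delta$. Theorem 4(b) and (c) apply unchanged to the averaged payoffs.

**Remark.** Two features produce the saving. First, a node far above its threshold usually stops after one success. It pays for a full pass over its actions with probability about $g$, up to a term controlled by the prior. Second, this rare pass removes the bias of the cutoff completely, so no error accumulates with depth. A poor prior costs time but never accuracy.

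## 5 Related Work

Softmax backups were introduced into Monte-Carlo tree search by Xiao et al. [20] and studied further by Painter et al. [13]. Rivest [15] had earlier used smooth approximations of minimum and maximum to choose which leaf to expand. Regularized planning with a simulator is analyzed in [2, 7, 12]. That work allows stochastic transitions and focuses on the dependence on accuracy under discounting. The bounds of [12] do not depend on the number of actions, but require a temperature that is large relative to the range of values. Our bounds place no restriction on this ratio.

For hard backups, the best case is due to Knuth and Moore [10], the threshold formulation to Pearl [14], and the randomized worst case to [16, 17]. Theorem 5 transfers these classical lower bounds to softmax values; our main contribution is the upper bounds. Pruning at chance nodes [1, 11] relies on known bounds for the payoffs. We know of no earlier search that attains the alpha-beta branching factors for softmax values.

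Our node procedures are Bernoulli factories in the sense of Keane and O'Brien [9], with the added freedom to choose the level of a flip. Several ingredients are known. Race and the residual flip are forms of the Bernoulli race [4] and the two-coin algorithm [5]. Waiting for two bits to differ goes back to von Neumann [19]. The identity behind Sweep is the series law for incoherent scatterers [3]. Also, $e^{V/\tau}$ is the conductance of a series-parallel network, a structure used in quantum formula evaluation [8]. What is new is the completion scheme, which controls flips and successes together, and its use for pruning.

## 6 Conclusion

In deterministic alternating zero-sum trees, softmax values admit exact randomized cutoffs. For large action sets these cutoffs attain the branching factors of alpha-beta search, both with a good prior and in the worst case.

Our constants are large and we have run no experiments, so we make no claim about speed at practical values of $b$. For fixed $b$, we have not determined whether the worst case branching factor is exactly $\lambda_b$. Games with stochastic transitions also remain open.

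## References

[1] B. W. Ballard. The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*, 1983.

[2] T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.

[3] S. Datta. *Electronic Transport in Mesoscopic Systems*. Cambridge University Press, 1995.

[4] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[5] F. B. Gonçalves, K. Łatuszyński, G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 2017.

[6] J. Grau-Moya, F. Leibfried, H. Bou-Ammar. Balancing two-player stochastic games with soft Q-learning. *IJCAI*, 2018.

[7] J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

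[8] S. Jeffery, S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 2017.

[9] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[10] D. E. Knuth, R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 1975.

[11] M. Lanctot, A. Saffidine, J. Veness, C. Archibald, M. Winands. Monte Carlo \*-minimax search. *IJCAI*, 2013.

[12] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[13] M. Painter, M. Baioumy, N. Hawes, B. Lacerda. Monte Carlo tree search with Boltzmann exploration. *NeurIPS*, 2023.

[14] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 1980.

[15] R. L. Rivest. Game tree searching by min/max approximation. *Artificial Intelligence*, 1987.

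[16] M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[17] M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 1995.

[18] D. Silver et al. Mastering the game of Go with deep neural networks and tree search. *Nature*, 2016.

[19] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 1951.

[20] C. Xiao, J. Mei, R. Huang, D. Schuurmans, M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.

## A Proofs for the Softmax Cutoff Problem

### A.1 Proof of Theorem 1

Couple runs on different inputs by sharing the internal randomness and generating each flip from a shared uniform variable.

The probability of outputting 0 without flipping coin $j$ does not depend on $x_j$. It is at most $g$, which tends to zero as $x_j\to\infty$, so it is zero. Hence every coin is flipped before an output of 0, and $\mathbb EN\ge bg$.

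A run with no success is unchanged when all odds are decreased. The probability of outputting 1 tends to zero as $x\to0$. Hence an output of 1 requires a success, and $\mathbb ES\ge1-g$. ∎

### A.2 Technical Lemmas

**Lemma 1.** *Sweep is exact for every fixed order. If $X_j^-$ and $X_j^+$ are the total odds strictly before and after coin $j$, that coin is flipped*

$$n_j=1+\frac{X_j^+-X_j^-}{1+y}$$

*times in expectation. Over a uniformly random order, $\mathbb En_j=1$.*

*Proof.* Number the coins in order. The pointer is a finite Markov chain that exits after $b$ consecutive failures, so all expected counts are finite. Let $T$ be the probability of leaving on the right. For $0\le i\le b$, let $u_i$ and $v_i$ be the expected numbers of rightward and leftward crossings of the gap following position $i$, including entry and exit.

Then $u_0=1$, $u_b=T$ and $u_i-v_i=T$ for all $i$. At coin $j$,

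$$u_j=\frac{u_{j-1}+x_jv_j}{1+x_j},\qquad\text{so}\qquad u_{j-1}-u_j=x_jT.$$

Summing gives $T=1/(1+y)$. Moreover $n_j=u_{j-1}+v_j=T(1+x_j+2X_j^+)$, which is the stated formula. Reversing the order changes the sign of $n_j-1$. ∎

For fixed weights write $f=1/(1+A)$. A step of Race($Y$) outputs 0 with probability $Y/(Y+c)$ and 1 with probability $A/(Y+c)$. Therefore the race has odds $A/Y$, sees at most one success, and flips coin $j$ exactly $c_j/(Y+A)$ times in expectation.

One pass of a residual flip at level $Y$ outputs 0, outputs 1, or restarts with probabilities proportional to $Y$, $x_jp_j$ and $c_jp_j$. Its odds are thus $x_jp_j/Y$, and it restarts at most $c_jp_j/Y$ times in expectation. Each restart costs two flips and one success. The final pass costs one flip and no success if the output is 0, and two flips and two successes if it is 1.

**Lemma 2.** *Complete is exact. If its loop is entered, the expected number of rounds $R$ is at most $9/\eta$. For $\eta\le1/64$,*

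$$fR\le(1+4\sqrt\eta)\,g+47\eta^{-2}(f-g).\tag{5}$$

*Also, $\mathbb E[1/Y]\le f/\eta$ in each round.*

*Proof.* Given $Y$, the bits $\alpha$ and $\beta$ are independent, with odds $(1+A)/Y$ and $B/Y$. So for every $Y$,

$$\mathbb P(\alpha=0,\beta=1\mid Y)=z\,\mathbb P(\alpha=1,\beta=0\mid Y),\qquad z=Bf.$$

The loop therefore returns a bit with odds $z$. The procedure outputs 0 with probability $f/(1+z)=1/(1+A+B)=g$.

The variable $L$ is geometric with parameter $(1+A)/(1+c)$. Thus $r_0=L(1+A)/(1+c)$ satisfies $\mathbb Er_0=1$, $\mathbb Er_0^2\le2$ and $\mathbb P(r_0\le t)\le t$. Put $r=\min\{r_0,1+A\}$. Then $1/Y=rf/\eta$, which proves the last claim, and $\alpha$ has odds $r/\eta$.

Given $Y$, a round ends the loop with probability at least that of the less likely value of $\alpha$. This is at least

$$\frac{\eta r}{(\eta+r)^2}\ge\frac{\eta r}{(1+r)^2}\ge\frac{\eta r_0}{(1+r_0)^2},$$

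where we used that $t/(1+t)^2$ decreases for $t\ge1$. Jensen's inequality, under the probability measure with density $r_0$, gives

$$\mathbb E\frac{r_0}{(1+r_0)^2}\ge\frac1{(1+\mathbb Er_0^2)^2}\ge\frac19.$$

Hence $R\le9/\eta$.

Now let $\eta\le1/64$. A round fails to end the loop only if $\alpha=0$ or $\beta=1$. We have

$$\mathbb P(\alpha=0)\le\mathbb P(r\le\sqrt\eta)+\sqrt\eta\le2\sqrt\eta,\qquad \mathbb P(\beta=1)\le B\,\mathbb E[1/Y]\le z/\eta.$$

If $z\le\eta/4$, these bounds sum to at most $1/2$, so $R\le1+4\sqrt\eta+2z/\eta$. If $z>\eta/4$, then $z/(1+z)\ge\eta/5$ and we use $R\le9/\eta$. In both cases,

$$R\le1+4\sqrt\eta+45\eta^{-2}\frac z{1+z}.$$

Multiplying by $f$ and using $fz/(1+z)=f-g$ proves (5). ∎

Rounds are independent and identically distributed, and the loop is entered with probability $f$. By Wald's identity, the loop contributes $fR$ times the expected count in one round, both for flips and for successes. Steps 1 and 2 of a round together flip coin $j$ at most $2c_jf$ times in expectation, and see at most two successes.

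**Lemma 3.** *Base is exact and uses only levels at least 1. In expectation, it flips coin $j$ at most $55c_jf$ times and sees at most 46 successes.*

*Proof.* Exactness is Lemma 2, and all levels are at least 1 because $c_j\ge1$ and $Y\ge1$. In one round, Sweep requests one residual flip of each coin in expectation. That flip restarts at most $c_jp_j$ times in expectation. It outputs 1 with probability at most

$$\min\{1,x_jp_j\}\le2c_jp_j,$$

as one sees by separating $x_j\le c_j$ from $x_j>c_j$.

So a round flips coin $j$ at most $2c_jf+2+2c_jp_j\le6c_j$ times in expectation. Its expected number of successes is at most $2+5A\le5/f$. Since $R\le9$, the totals are at most $c_jf+54c_jf$ and $1+45$. ∎

**Lemma 4.** *Tame is exact and uses only levels at least 1. In expectation, it flips each coin at most $1+56\eta$ times and sees at most $47+1/\eta$ successes.*

*Proof.* The pilot only selects between two exact procedures, both of which use levels at least 1. Let $A_0=\sum_jx_j/(1+x_j)$. The pilot flips each coin at most $\eta$ times in expectation, and outputs 1 with probability $\eta A_0/(1+\eta A_0)$. By Lemmas 1 and 3, the expected number of flips of each coin is at most

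$$\eta+\eta A_0\cdot\frac{55}{1+A_0}+1\le1+56\eta.$$

Sweep sees $A_0$ successes in expectation. The expected total is therefore at most $1+46+A_0/(1+\eta A_0)\le47+1/\eta$. ∎

### A.3 Proof of Theorem 2

Exactness follows from Lemmas 2 and 4. Here $c=2\eta b$. Since $c_jp_j=x_j/(1+x_j/c_j)$, Cauchy–Schwarz gives

$$y^2\le A\sum_jx_j\left(1+\frac{x_j}{c_j}\right)=A\left(y+\frac{y^2\kappa}{\eta b}\right).$$

Consequently,

$$0\le f-g\le\frac1A-\frac1y\le\frac\kappa{\eta b}.$$

Combining this with (5),

$$fR\le(1+4\sqrt\eta)\,g+47\eta^{-3}\kappa/b.\tag{6}$$

Consider one round and condition on $Y$. By Lemma 4, the expected number of residual flips of each coin is at most $1+56\eta\le2$, and all are made at levels at least $Y$. The expected number that output 1 is at most $47+1/\eta\le2/\eta$. The expected number of restarts is at most $2A/Y$, whose mean over $Y$ is at most $2/\eta$.

Including steps 1 and 2, a round therefore makes at most

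$$2c+(1+56\eta)b+2/\eta+4/\eta=(1+60\eta)b+6/\eta$$

flips in expectation, and sees at most $2+4/\eta+2/\eta\le7/\eta$ successes. Adding the initial race,

$$\mathbb EN\le2\eta bf+fR\big((1+60\eta)b+6/\eta\big),\qquad \mathbb ES\le1+7fR/\eta.$$

Now substitute (6) and $f\le g+\kappa/(\eta b)$. The bound on $\mathbb ES$ follows at once. In the bound on $\mathbb EN$, the coefficient of $bg$ is

$$2\eta+(1+4\sqrt\eta)(1+60\eta)\le1+16\sqrt\eta.$$

All other terms are $O(\eta^{-4}\kappa)$, because $g\le1\le2\kappa$. ∎

### A.4 Proof of Theorem 3

The initial scan only chooses the weights, so exactness and $\mathbb ES\le47$ follow from Lemma 3.

Put $\Lambda=b^{2/3}$, and imagine all $b$ outcomes of the scan drawn before the order. The probability that none is a success is

$$\prod_j\frac1{1+x_j/\Lambda}\le\frac\Lambda{\Lambda+y}\le\Lambda g.$$

Otherwise, the expected position of the first success is at most $(b+1)/2$. The scan thus makes at most $(b+1)/2+b\Lambda g$ flips in expectation.

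The weights have total at most $2b$, so Base makes at most $110b\,\mathbb Ef$ further flips. Let $\mathcal E$ be the event that the scan finds a successful coin, and call that coin $J$. We always have $A\ge A_0=\sum_jx_j/(1+x_j)$. On $\mathcal E$ we also have $A\ge bx_J/(b+x_J)$, which implies $f\le1/(1+x_J)+1/b$. Furthermore,

$$\mathbb E\left[\frac{\mathbb I_{\mathcal E}}{1+x_J}\right]\le\sum_j\frac{x_j}{(x_j+\Lambda)(1+x_j)}\le\frac{A_0}\Lambda.$$

It follows that

$$\mathbb Ef\le\Lambda g+\min\left\{\frac1{A_0},\ \frac{A_0}\Lambda+\frac1b\right\}\le\Lambda g+\Lambda^{-1/2}+\frac1b.$$

Adding both phases gives $\mathbb EN\le(b+1)/2+110(b^{2/3}+1)+111b^{5/3}g$. ∎

## B Proofs for the Tree

### B.1 Proof of Theorem 4

Suppose the tests at the children of $s$ have the required distribution. Then the bit (4) has odds $x_a/Y$, so an exact node procedure gives the required distribution at $s$. Exactness and almost sure termination follow by induction. For variant (c), condition first on the stored orders; Lemma 1 holds for each fixed order.

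**Lemma 5.** *Suppose that, at every node and for all odds, the node procedure satisfies $\mathbb EN\le F+Gg$ and $\mathbb ES\le M+M'g$. For $w>0$, let*

$$\mu=\max\{F+Mw,\ G/w+M'\}.$$

*Then a test at height $h$ that returns 0 with probability $g$ makes at most $\mu^h(1+wg)$ leaf evaluations in expectation.*

*Proof.* The claim is clear at a leaf. At height $h$, a flip succeeds exactly when the corresponding child test returns 0. Given the past, a flip with success probability $p$ therefore costs at most $\mu^{h-1}(1+wp)$ in expectation, by induction. Summing over flips, the expected cost is at most

$$\mu^{h-1}(\mathbb EN+w\,\mathbb ES)\le\mu^{h-1}\big(F+Mw+(G+M'w)g\big)\le\mu^h(1+wg).\qquad∎$$

*Part (a).* Apply Lemma 5 to Theorem 2 with $w=\sqrt b$, and use $\kappa\ge1/2$.

*Part (b).* Apply Lemma 5 to Theorem 3 with $w=222b^{2/3}$. Then $G/w=b/2$, $M'=0$ and $F+47w\le b/2+Cb^{2/3}$.

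*Part (c).* Sweep uses only level 1, so each node is always tested at the same threshold, $\theta$ or $-\theta$. A child whose coin has odds $x_a$ is itself tested at odds $1/x_a$.

Given the stored orders, the expected number of visits to a leaf is the product of the numbers $n_a$ of Lemma 1 along its path. The probability that it is visited is at most

$$\min\Big\{1,\prod n_a\Big\}\le\prod\sqrt{n_a}.$$

Orders at different nodes are independent. It therefore suffices to control $\phi(s)=\sum_a\mathbb E\sqrt{n_a}$ at each node.

The variable $\xi_a=n_a-1$ is symmetric and lies in $(-1,1)$. Hence

$$\mathbb E\sqrt{n_a}=\mathbb E\,\frac{\sqrt{1+\xi_a}+\sqrt{1-\xi_a}}2\le1-\frac{\mathbb E\xi_a^2}8.$$

Two other coins lie on the same side of coin $a$ with probability $2/3$, so

$$\mathbb E(X_a^+-X_a^-)^2=\frac13(y-x_a)^2+\frac23\sum_{i\ne a}x_i^2\ge\frac{b+1}{3(b-1)}(y-x_a)^2.$$

Since $\sum_a(y-x_a)^2\ge(b-1)^2y^2/b$, we obtain

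$$\sum_a\mathbb E\xi_a^2\ge\frac{b^2-1}{3b}\left(\frac y{1+y}\right)^2\ge\frac b4\left(\frac y{1+y}\right)^2.$$

Thus $\phi(s)\le b$ always, and $\phi(s)\le127b/128$ when $y\ge1$. If $y<1$, then every $x_a<1$, so every child is tested at odds greater than 1. In either case, a node of height at least two satisfies

$$\sum_a\mathbb E[\sqrt{n_a}]\,\phi(sa)\le\frac{127}{128}\,b^2.$$

Applying this to successive pairs of levels proves the bound. ∎

### B.2 Proof of Theorem 5

*Part (a).* Suppose $V(s_0)\le\theta-\Delta$. Fix a pure strategy of the root player, and let $\mathcal L$ be the set of leaves consistent with it. Change the payoffs on $\mathcal L$ so that this player receives $\theta+\Delta+H\tau\log b$, leaving the priors unchanged. By (2), the new softmax value is at least $\theta+\Delta$.

Coupled runs on the two inputs agree until a leaf of $\mathcal L$ is read. Their acceptance probabilities differ by at least $1/3$. Hence the run on the original input reads a leaf of $\mathcal L$ with probability at least $1/3$.

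For a uniformly random strategy, each leaf belongs to $\mathcal L$ with probability $b^{-\lceil H/2\rceil}$. Averaging shows that at least $b^{\lceil H/2\rceil}/3$ distinct leaves are read in expectation. If $V(s_0)\ge\theta+\Delta$, the same argument with the opponent's strategies gives $b^{\lfloor H/2\rfloor}/3$.

*Part (b).* Take $\theta=0$ and $D=\Delta+(H+1)\tau\log b$. Call the subtree reached by using only the first $k$ actions the *core*. Encode an input of the $k$-ary AND/OR tree by payoffs $\pm D$ on the core leaves. Below each edge $(s,a)$ leaving the core, give all leaves a common payoff chosen so that $V_0(sa)=3D$.

Every core node then has minimax value $\pm D$, and the sign at the root is the value of the Boolean formula. By (2), $V(s_0)$ has the same sign and magnitude at least $\Delta$. A $\Delta$-test therefore evaluates the formula.

Let the prior be uniform on the first $k$ actions at core nodes, and uniform on all actions elsewhere. These priors reveal nothing about the Boolean input. Outside the core the optimal policy is uniform, so $\kappa(s)=1/2$. At a core node, (1) and (2) show that each action leaving the core has probability at most $e^{-2(D-H\tau\log b)/\tau}\le b^{-2}$. Thus

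$$\kappa(s)\le\frac{kb}{k+b}+b^{-2}\le k.$$

Each evaluated leaf reveals at most one Boolean variable, so Fact 1 completes the proof. ∎

### B.3 Proof of Corollary 1

*Part (a).* By (2), $|V(s_0)|\le1+H\tau\log b$. Bisect this range $m$ times, deciding each step by the majority of $O(\log(m/\delta))$ tests at the midpoint. When the midpoint is at least $\tau$ from $V(s_0)$, each test is correct with probability at least $e/(1+e)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the value stays within $\tau$ of the retained interval at every step. The final interval has length at most $\tau$, so its midpoint $\theta$ satisfies $|\theta-V(s_0)|\le2\tau$.

At this threshold, a test returns 1 with some probability $p\in[0.11,0.89]$, and

$$V(s_0)=\theta+\tau\log\frac p{1-p}.$$

The right side is $O(\tau)$-Lipschitz in $p$ on that interval. The clipped success frequency of $O((1+\tau^2/\varepsilon^2)\log(1/\delta))$ further tests therefore gives the required estimate.

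*Part (b).* Run the bisection with $\delta=1/2$. At the resulting threshold, flip each root coin once at level 1. If exactly one succeeds, output its action. Otherwise start again.

Whatever threshold was chosen, action $a$ is output in this attempt with probability $x_a/\prod_j(1+x_j)$, which is proportional to $\pi^*(a|s_0)$. The final action is therefore an exact sample.

When the bisection succeeds we have $e^{-2}\le y\le e^2$, and the attempt ends with probability at least $ye^{-y}$. This is bounded below by an absolute constant, so the expected number of attempts is $O(1)$. ∎
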